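# The log-Sobolev constant and mixing time of the Glauber dynamics on $(\Delta+1)$-colourings, for fixed $\Delta\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix $\Delta\ge3$, and let $G\ne K_{\Delta+1}$ be a connected graph with $n$ vertices and maximum degree at most $\Delta$. We prove that the Glauber dynamics on the non-frozen $(\Delta+1)$-colourings of $G$ has log-Sobolev constant $\Theta(1/(n\kappa))$, where $\kappa$ is an isoperimetric parameter of $G$. We also prove that it mixes in $O(n\kappa\log(2n/\kappa))$ time, which is best possible in terms of $n$ and $\kappa$. For almost all $\Delta$-regular graphs this bound is $O(n\log n)$. Whatever the value of $\kappa$, the chain mixes in $O(n\log^2n)$ time from almost every starting colouring.

---

This paper gives a way to prove $O(n\log n)$ mixing for a Markov chain which has large regions where no move is possible. We apply it to the Glauber dynamics with only $\Delta+1$ colours.

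A step of the *Glauber dynamics* on the proper $q$-colourings of a graph picks a uniformly random vertex and colour, and gives the vertex that colour unless a neighbour already has it. For maximum degree $\Delta$, Jerrum [13] and Salas and Sokal [18] obtained $O(n\log n)$ mixing when $q>2\Delta$, and Molloy [17] extended this to $q=2\Delta$ for fixed $\Delta$. Vigoda [19] proved polynomial mixing for $q>11\Delta/6$, and Carlson and Vigoda [7] reached $1.809\Delta$ for $\Delta\ge125$.

Two recent papers go much further. Boban et al. [1] prove $O(n\log n)$ mixing for $q\ge(1+\delta)\Delta$ when $\Delta$ is large in terms of $\delta$. Mizgerd [16] bounds the mixing time by $\Delta^{O(1)}n^2$ for every $q\ge\Delta+2$. Both papers report an independent proof of rapid mixing for $q\ge\Delta+2$ by Shao and Shi, which we have not seen.

A new obstacle appears at $q=\Delta+1$. Call a vertex *locked* in a colouring if all $q$ colours appear on its closed neighbourhood, so that it cannot be recoloured. A colouring is *frozen* if every vertex is locked. Feghali, Johnson and Paulusma [11] showed that for connected graphs with $\Delta\ge3$, the dynamics is irreducible on the non-frozen colourings. Bonamy, Bousquet and Perarnau [3] asked whether it mixes rapidly there, and found graphs on which it needs $\Omega(n^2)$ steps.

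A locked region can only thaw from its boundary. This suggests that the speed of the chain is governed by the ratio of volume to boundary. Call a non-empty set $U$ *lockable* if some non-frozen colouring locks all of its vertices. Write $N(U)$ for the set of vertices outside $U$ with a neighbour in $U$, and for connected $G$ define
$$\kappa=\kappa(G)=\max\Big(\{1\}\cup\Big\{\frac{|U|}{|N(U)|}:U\text{ is lockable}\Big\}\Big).$$
Thus $1\le\kappa\le n$.

**Theorem 1** *Fix $\Delta\ge3$. Let $G\ne K_{\Delta+1}$ be a connected graph with $n$ vertices and maximum degree at most $\Delta$. The Glauber dynamics on the non-frozen $(\Delta+1)$-colourings of $G$ mixes in $O(n\kappa\log(2n/\kappa))$ time, and its log-Sobolev constant is $\Theta(1/(n\kappa))$.*

**Corollary 2** *Fix $\Delta\ge3$ and $\delta>0$. The Glauber dynamics on non-frozen $(\Delta+1)$-colourings mixes in $O(n\log n)$ time for:*

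*(i) a uniformly random $\Delta$-regular graph, with probability tending to 1;*

*(ii) every connected graph of maximum degree at most $\Delta$ whose subgraphs all have average degree at most $\Delta-\delta$;*

*(iii) every graph of maximum degree at most $\Delta-1$.*

Part (ii) covers trees, and planar graphs when $\Delta\ge7$. Part (iii) says that any fixed $q\ge4$ which exceeds the maximum degree by at least two gives $O(n\log n)$ mixing, so it contains the theorem of [17]. That part follows fairly quickly by combining an inequality of [16] with the method of Chen, Liu and Vigoda [8]. Our main contribution is the treatment of locked vertices.

Our second theorem shows that quadratic mixing times, such as those in [3], are caused by rare starting colourings.

**Theorem 3** *Let $\Delta$ and $G$ be as in Theorem 1, with $n\ge2$. For all but a fraction $1/n$ of the non-frozen starting colourings, the dynamics is within total variation distance $1/n$ of the uniform distribution on non-frozen colourings after $O(n\log^2n)$ steps.*

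The log-Sobolev estimate in Theorem 1 is tight for each graph. The mixing bound is tight as a function of $n$ and $\kappa$, all the way from $n\log n$ to $n^2$ (Proposition 14), although we do not claim that it is tight for each graph. The condition $\Delta\ge3$ is needed, since 3-colourings of a path take $\Theta(n^3\log n)$ steps [10]. Our constants depend on $\Delta$, so we do not improve on [1] or [16] when $\Delta$ grows with $n$.

We first analyse a chain which may recolour a whole closed neighbourhood at once. To imitate one of its moves deep inside a locked region, we thaw a path from the boundary, make the move, and undo the thawing. The path may be long. However, we thaw it at random, and at each stage there are far more thawed outcomes than locked ones, so the congestion decreases geometrically along the path. The only loss is at the boundary, and it is a factor $O(\kappa)$. Grouping vertices into cells which are rarely locked is an idea from the study of kinetically constrained models [6]. Bousquet et al. [4] used local recolourings to bound the distance between non-frozen $(\Delta+1)$-colourings.

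From now on $q=\Delta+1$, all colourings are proper, and $G$ is as in Theorem 1. We write $B(v,r)$ for the ball of radius $r$ about $v$, and $N[v]=B(v,1)$. We write $a\lesssim b$ for $a=O(b)$. All implied constants, and all positive constants named $c$ or $K$, depend only on $\Delta$. We often use the fact that every partial colouring extends greedily to a colouring of $G$.

# 1 Arbitrary Starts

Here we state our two main lemmas and deduce Theorem 1. The lemmas are proved in Sections 3 and 4.

Let $\Omega$ be the set of colourings and $\Omega^*$ the set of non-frozen ones, with uniform distributions $\mu$ and $\pi$. We write $\mu(f)$ for an expectation, and $\mathrm{Ent}_\mu f=\mu(f\log f)-\mu(f)\log\mu(f)$. Norms and inner products are those of $L^2(\mu)$ unless we say otherwise.

The transition matrix $P$ on $\Omega$ is symmetric. It preserves $\Omega^*$, because a vertex which has just changed colour can change back. The mixing time is the least $t$ such that $d_{\rm TV}(P^t(X,\cdot),\pi)\le\frac14$ for all $X\in\Omega^*$. The *log-Sobolev constant* [9] is the infimum of $\langle g,(I-P)g\rangle_\pi/\mathrm{Ent}_\pi(g^2)$ over functions $g$ on $\Omega^*$ with $g^2$ non-constant. The chain is irreducible and aperiodic on $\Omega^*$, so any finite set of graphs can be absorbed into the constants. We therefore assume that $n$ is large in terms of $\Delta$.

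Set
$$\mathcal E(g)=\frac1{|\Omega|}\sum(g(X)-g(Y))^2,$$
where the sum is over ordered pairs of colourings which differ at exactly one vertex. This depends only on the values of $g$ on $\Omega^*$. Since $P(X,X)\ge1/q$, every eigenvalue of $P$ is at least $2/q-1$. Hence
$$\langle g,(I-P)g\rangle=\frac{\mathcal E(g)}{2nq},\qquad\|g\|^2-\|Pg\|^2\ge\frac{\mathcal E(g)}{nq^2}.\tag{1}$$

Put $\theta=1-q^{-(\Delta^2+1)}$.

**Claim 4** *Let $W$ be a set of vertices at pairwise distance at least 6, and fix a colouring outside $\bigcup_{w\in W}B(w,2)$. At most a fraction $\theta^{|W|}$ of its extensions to $G$ lock every vertex of $W$.*

**Proof** The balls are disjoint and no edge joins two of them, so they are coloured independently. Each has at most $\Delta^2+1$ vertices. It therefore suffices to find one extension to $B(w,2)$ in which $w$ is unlocked.

If $\deg w<\Delta$, any extension will do. Otherwise $w$ has two non-adjacent neighbours, since $G$ is connected and is not $K_{\Delta+1}$. All of their neighbours lie in the ball. Give these two vertices the same colour and extend greedily. $\square$

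Every set $U$ has a subset of size at least $|U|/\Delta^6$ with pairwise distances at least 6. Therefore
$$\mu(\text{every vertex of }U\text{ is locked})\le\theta^{|U|/\Delta^6}.\tag{2}$$
In particular $\mu(\Omega^*)\ge\frac12$.

Write $X\sim_vY$ if $X$ and $Y$ agree outside $N[v]$, and call the passage from $X$ to $Y$ a *star move* at $v$. Let $A_vg(X)$ be $g(X)$ minus the average of $g$ over the $\sim_v$-class of $X$. Then $A_v$ is an orthogonal projection. Each class $\Phi$ has size at most $q^q$, and
$$\sum_{X,Y\in\Phi}(g(X)-g(Y))^2=2|\Phi|\sum_{X\in\Phi}(A_vg(X))^2.\tag{3}$$

The first main lemma says that star moves mix well.

**Lemma 5** *For every $g:\Omega\to\mathbb R$, both $\mathrm{Ent}_\mu(g^2)$ and $\mathrm{Var}_\mu g$ are $O(\sum_v\|A_vg\|^2)$.*

The second compares star moves with Glauber moves.

**Lemma 6** *There are functions $\omega_v:\Omega\to[1,n]$, with $\omega_v$ constant on each $\sim_v$-class, such that:*

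*(a) $\omega_v\lesssim\kappa$, and $\mu(\omega_v>k)\lesssim e^{-ck}$ for all $k\ge0$;*

*(b) for every $g:\Omega\to\mathbb R$ and $1\le k<n$, we have $\sum_v\mu\big(\mathbf 1_{\omega_v\le k}(A_vg)^2\big)\lesssim k\,\mathcal E(g)$;*

*(c) every $g:\Omega^*\to\mathbb R$ has an extension to $\Omega$ with $\sum_v\mu\big((A_vg)^2/\omega_v\big)\lesssim\mathcal E(g)$.*

For the variance, the weights $\omega_v$ cost only a constant factor.

**Lemma 7** *For every $g:\Omega^*\to\mathbb R$, we have $\mathrm{Var}_\pi g\lesssim\mathcal E(g)$.*

**Proof** Extend $g$ by Lemma 6(c), and subtract a constant so that $\mu(g)=0$. Let $A=\sum_vA_v$. By Lemma 5, the eigenvalues of $A$ on functions of mean zero are bounded away from 0. So there is an $h$ with
$$Ah=g,\qquad\sum_v\|A_vh\|^2=\langle h,g\rangle\lesssim\|g\|^2.$$

If $u$ and $v$ are at distance at least 4, then $A_u$ and $A_v$ commute, so $\|A_uA_vh\|^2=\langle A_uh,A_vh\rangle$. For any other pair, both of these quantities are at most $\|A_uh\|^2+\|A_vh\|^2$ in absolute value. Hence
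$$\sum_{u,v}\|A_uA_vh\|^2\le\|Ah\|^2+O\Big(\sum_v\|A_vh\|^2\Big)\lesssim\|g\|^2.$$

Apply the entropy inequality $\mu(\psi\phi^2)\le\mathrm{Ent}_\mu(\phi^2)+\|\phi\|^2\log\mu(e^\psi)$, with $\psi$ a small constant multiple of $\omega_v$. By Lemmas 5 and 6(a), it gives
$$\mu(\omega_v\phi^2)\lesssim\|\phi\|^2+\sum_u\|A_u\phi\|^2.$$
Taking $\phi=A_vh$ and summing over $v$, we get $\sum_v\mu(\omega_v(A_vh)^2)\lesssim\|g\|^2$. Now Cauchy–Schwarz yields
$$\|g\|^2=\sum_v\langle A_vg,A_vh\rangle\le\Big(\sum_v\mu\big((A_vg)^2/\omega_v\big)\Big)^{1/2}\Big(\sum_v\mu\big(\omega_v(A_vh)^2\big)\Big)^{1/2}\lesssim\mathcal E(g)^{1/2}\|g\|.$$
Finally, $\mathrm{Var}_\pi g\le\pi(g^2)\le2\|g\|^2$. $\square$

**Proof of Theorem 1** Take $g:\Omega^*\to\mathbb R$ and extend it by Lemma 6(c). The entropy of $f$ is the infimum over $a>0$ of the mean of the non-negative function $f\log(f/a)-f+a$. Since $\pi\le2\mu$, Lemmas 5 and 6 give
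$$\mathrm{Ent}_\pi(g^2)\le2\,\mathrm{Ent}_\mu(g^2)\lesssim\sum_v\|A_vg\|^2\lesssim\kappa\,\mathcal E(g).\tag{4}$$
By (1), the log-Sobolev constant is at least $c/(n\kappa)$.

For the matching bound, first suppose that $\kappa$ exceeds a large constant. Let $U$ attain $\kappa$, and let $g$ be the indicator of the set $F$ of non-frozen colourings which lock all of $U$. A move out of $F$ must recolour a vertex of $N(U)$, so $\mathcal E(g)\lesssim|N(U)|\pi(F)$. Since $|U|\ge\kappa$ is large, (2) gives
$$\mathrm{Ent}_\pi(g^2)=\pi(F)\log(1/\pi(F))\ge c|U|\pi(F).$$
So the log-Sobolev constant is $O(1/(n\kappa))$. When $\kappa$ is bounded, the indicator that a fixed vertex has colour 1 gives the same conclusion.

To bound the mixing time we follow the decay of the $L^2$ norm, as in [12]. Fix $X\in\Omega^*$, and let $f_t=P^t(X,\cdot)/\pi$ and $V_t=\pi(f_t^2)$. Since $\pi(f_t)=1$, Jensen's inequality gives $\mathrm{Ent}_\pi(f_t^2)\ge V_t\log V_t$. Thus (1), (4) and Lemma 7 imply
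$$V_t-V_{t+1}\ge\frac cn\max\Big\{\frac{V_t\log V_t}\kappa,\ V_t-1\Big\}.$$
Each step therefore multiplies $\log V_t$ by at most $1-c/(n\kappa)$, and $V_t-1$ by at most $1-c/n$.

As $\log V_0\le n\log q$, we have $V_t\le e^\kappa$ after $O(n\kappa\log(2n/\kappa))$ steps. After a further $O(n(\kappa+\log(1/\epsilon)))$ steps we have $V_t-1\le\epsilon^2$, and then $d_{\rm TV}(P^t(X,\cdot),\pi)\le\epsilon$. $\square$

# 2 Typical Starts

When the starting colouring is uniformly random, the chain is unlikely ever to meet a weight much larger than $\log n$. This is what lies behind Theorem 3.

**Proof of Theorem 3** For $Z\in\Omega$, let $f_t^Z=P^t(Z,\cdot)/\mu$. Let $H_t$ be the average of $\mathrm{Ent}_\mu f_t^Z$ over $Z\in\Omega$. The average of $f_t^Z$ over $Z$ is the constant function 1.

We use an observation of Miclo [15]. Every distribution satisfies $\mathrm{Ent}f\ge\mathrm{Var}\sqrt f$, so by (1),
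$$\mathrm{Ent}_\mu f-\mathrm{Ent}_\mu Pf=\sum_X\mu(X)\,\mathrm{Ent}_{P(X,\cdot)}f\ge\|\sqrt f\|^2-\|P\sqrt f\|^2\ge\frac{\mathcal E(\sqrt f)}{nq^2}.$$
Also, $A_v$ is an orthogonal projection on each $\sim_v$-class. So for $1\le k<n$, Lemmas 5 and 6(b) give
$$\mathrm{Ent}_\mu f\lesssim k\,\mathcal E(\sqrt f)+\sum_v\mu(\mathbf 1_{\omega_v>k}f).$$

Put $f=f_t^Z$ and average over $Z$. By Lemma 6(a), the last sum becomes $O(ne^{-ck})$. Taking $k$ to be a large constant multiple of $\log n$, we obtain
$$H_t\le Kn\log n\,(H_t-H_{t+1})+\tfrac12n^{-3}.$$
Since $H_0\le n\log q$, it follows that $H_t\le n^{-3}$ for some $t=O(n\log^2n)$.

By the inequalities of Pinsker and Markov, at most a fraction $1/(2n)$ of all $Z\in\Omega$ have $d_{\rm TV}(P^t(Z,\cdot),\mu)>1/n$. These account for at most a fraction $1/n$ of $\Omega^*$. For $Z\in\Omega^*$, the distribution $P^t(Z,\cdot)$ is supported on $\Omega^*$, where $\pi\ge\mu$. So it is at least as close to $\pi$ as to $\mu$. $\square$

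# 3 Star Moves

We now prove Lemma 5. The arguments of this section come from [16] and [8]. We give the details because we need them with only $\Delta+1$ colours and with some vertices precoloured.

Consider a graph in which some vertices are *marked*, a colouring of it, and a pair $\alpha$ of colours. An *$\alpha$-component* is a component of the subgraph induced by the vertices with colours in $\alpha$. It is *free* if it is a tree with no marked vertex. To *swap* a component is to exchange its two colours.

Let $R_{\alpha,j}$ be the Markov operator which swaps each free $\alpha$-component of size at most $j$ independently with probability $\frac12$. Define
$$L_\alpha=\sum_{j\ge1}\frac{I-R_{\alpha,j}}{j(j+1)}.$$
The colourings obtained from a given one by swapping $\alpha$-components form a cube. On this cube a function $f$ has Fourier coefficients $\hat f_\alpha(S)$, indexed by sets $S$ of $\alpha$-components. If $S$ has a free member, let $T_S$ be a smallest one, with ties broken by a fixed ordering of vertex sets. Then $L_\alpha$ multiplies $\hat f_\alpha(S)$ by $1/|T_S|$, and it multiplies all other coefficients by 0. Sums over $S$ below include only sets with a free member.

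**Fact 8** (Mizgerd [16, Lemma 2.2]) *Let $H$ be a finite 3-colourable graph with any set of marked vertices, and let $e_H(T)$ be the number of edges of $H$ with exactly one end in $T$. For every real function $f$ on the 3-colourings of $H$,*
$$\mathbf{Exp}\Big(\sum_\alpha L_\alpha f\Big)^2\ge\mathbf{Exp}\sum_{\alpha,S}\frac{|T_S|+2-e_H(T_S)}{2|T_S|^2}\hat f_\alpha(S)^2,$$
*where the expectations are over a uniformly random 3-colouring.*

For $\Lambda\subseteq V(G)$ and a colouring $\xi$ of $G-\Lambda$, let $\mu^\xi$ be the uniform distribution on the extensions of $\xi$ to $G$.

**Claim 9** *Let $F(X)=\sum_{v\in\Lambda}F_v(X(v))$, where $|F_v(X(v))|\le a_v$ for every extension $X$ of $\xi$. Then $\mathrm{Var}_{\mu^\xi}F\le2q\sum_va_v^2$.*

**Proof** Mark the vertices outside $\Lambda$, and let $L=\sum_\alpha L_\alpha$ act on functions on $\Omega$. The $L_\alpha$ are positive semidefinite, and they commute for disjoint pairs. Summing over triples $\Gamma$ of colours, we therefore have
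$$\|Lf\|^2\ge\sum_\Gamma\Big\|\sum_{\alpha\subset\Gamma}L_\alpha f\Big\|^2-(q-3)\sum_\alpha\|L_\alpha f\|^2.$$
For each $\Gamma$, condition on the set of vertices with colours in $\Gamma$ and on the colours of the other vertices. Apply Fact 8 to the subgraph induced by that set.

At most $(\Delta-2)|T|+2$ edges of $G$ leave a tree $T$. When $T$ is an $\alpha$-component, each of these edges is counted for exactly one $\Gamma\supset\alpha$. So with $T=T_S$, the total coefficient of $\hat f_\alpha(S)^2/|T|^2$ is at least
$$\frac{(q-2)(|T|+2)-(\Delta-2)|T|-2}2-(q-3)=\frac{|T|}2.$$
Thus $\|Lf\|^2\ge\frac12\langle f,Lf\rangle$, and every non-zero eigenvalue of $L$ is at least $\frac12$. The same holds for the restriction of $L$ to the extensions of $\xi$, since swaps of free components do not alter $\xi$.

Next we show that these swaps connect all extensions of $\xi$, by an induction on $|\Lambda|$ as in [14]. Delete some $v\in\Lambda$, and take a suitable sequence of swaps in $G-v$. Consider one of them, on an $\{a,b\}$-component $T$. It can be made in $G$ unless $v$ has one of these colours, say $a$, and has a neighbour in $T$. In that case there are two possibilities:

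- If $v$ is unlocked, first recolour it. Its new colour is neither $a$ nor $b$, so we can then swap $T$.
- If $v$ is locked, it has only one neighbour coloured $b$. So $T\cup\{v\}$ is a free component, and we swap that.

At the end, give $v$ its required colour. Each recolouring of $v$ is itself a swap of a free component, so the induction is complete.

It follows that the kernel of the restricted operator consists of the constants, and $\mathrm{Var}_{\mu^\xi}F\le2\langle F,LF\rangle_{\mu^\xi}$. Write $X^T$ for $X$ with $T$ swapped. Since $F$ is a sum of one-vertex functions,
$$\langle F,LF\rangle_{\mu^\xi}=\mathbf{Exp}\sum_\alpha\sum_{T\text{ free}}\frac{(F(X)-F(X^T))^2}{4|T|}\le\mathbf{Exp}\sum_\alpha\sum_{T\text{ free}}\sum_{v\in T}a_v^2\le q\sum_va_v^2.\qquad\square$$

For $S\subseteq V(G)$, let $\mathrm{Ent}_Sf$ be the entropy of $f$ under $\mu$ conditioned on the colours outside $S$.

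**Claim 10** *Let $S$ be a uniformly random set of $\ell=\lceil n/(4q^2\Delta^2)\rceil$ vertices. For every $f\ge0$, we have $\mathrm{Ent}_\mu f\lesssim\mathbf{Exp}_S\,\mu(\mathrm{Ent}_Sf)$.*

**Proof** Every non-zero one-vertex marginal of any $\mu^\xi$ is at least $\beta=q^{-q}$. Indeed, we can give $v$ any feasible colour and then greedily recolour its neighbours in $\Lambda$, and this map is at most $q^q$-to-one.

We may assume that $\nu=f\mu$ is a probability distribution. Order the vertices uniformly at random. Let $h_k$ be the expected relative entropy of $\nu$ with respect to $\mu$ on the first $k$ vertices, and let $d_k=h_k-h_{k-1}\ge0$. By the chain rule,
$$h_n=\mathrm{Ent}_\mu f,\qquad h_n-h_{n-\ell}=\mathbf{Exp}_S\,\mu(\mathrm{Ent}_Sf).$$

Condition on the first $k-1$ vertices and on their colouring $\xi$, drawn from $\nu$. For remaining vertices $u\ne v$, let $D_v$ and $D_{uv}$ be the relative entropies of $\nu^\xi$ with respect to $\mu^\xi$ on $\{v\}$ and $\{u,v\}$. Let $f_v$ be the ratio of the two marginals at $v$. The variational formula for relative entropy gives
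$$D_{uv}\ge D_u+D_v-\log\mu^\xi(f_uf_v)\ge D_u+D_v-\mathrm{Cov}_{\mu^\xi}(f_u,f_v).$$
By Pinsker's inequality, $(f_v-1)^2\le D_v/(2\beta^2)$. So Claim 9 yields
$$\sum_{u\ne v}\mathrm{Cov}_{\mu^\xi}(f_u,f_v)\le\mathrm{Var}_{\mu^\xi}\Big(\sum_vf_v\Big)\le q\beta^{-2}\sum_vD_v.$$

The averages of $D_v$ and $D_{uv}$ over all the random choices are $d_k$ and $d_k+d_{k+1}$. Hence
$$d_{k+1}\ge\Big(1-\frac{q\beta^{-2}}{n-k}\Big)d_k.$$
Since $n$ is large, it follows that $d_k\ge c\,d_j$ whenever $j\le k\le n-\ell/2$. Thus each of the $\lfloor\ell/2\rfloor$ indices $k$ with $n-\ell<k\le n-\ell/2$ has $d_k\ge c\,h_{n-\ell}/n$. Summing gives $h_{n-\ell}\lesssim h_n-h_{n-\ell}$, as required. $\square$

**Proof of Lemma 5** Let $C=\{v_1,\dots,v_j\}$, and let $X,Y$ agree outside $C$. We can pass from $X$ to $Y$ by one star move at each $v_i$, changing nothing outside $C$. At step $i$, give $v_i$ the colour $Y(v_i)$, and greedily recolour its neighbours among $v_{i+1},\dots,v_j$.

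The uniform distribution on $M$ points satisfies $\mathrm{Ent}(g^2)\le\mathrm{Var}(g^2)/\mathbf{Exp}(g^2)\le4M\,\mathrm{Var}\,g$. Given the colours outside $C$, we have $M\le q^j$. We bound the variance by the largest value of $(g(X)-g(Y))^2$, apply Cauchy–Schwarz along the path above, and use (3). This gives
$$\mu(\mathrm{Ent}_C(g^2))\lesssim j\,q^{2j}\sum_{v\in C}\|A_vg\|^2.$$

Now take $S$ as in Claim 10. Given the colours outside $S$, the components $C$ of $G[S]$ are coloured independently. So $\mu(\mathrm{Ent}_Sf)\le\sum_C\mu(\mathrm{Ent}_Cf)$. A vertex lies in at most $\Delta^{2j}$ connected sets of size $j$. It therefore lies in a component of size $j$ with probability at most $(\Delta^2\ell/n)^j\le(2q^2)^{-j}$. Hence
$$\mathrm{Ent}_\mu(g^2)\lesssim\sum_{j\ge1}j2^{-j}\sum_v\|A_vg\|^2\lesssim\sum_v\|A_vg\|^2.$$
For the variance bound, apply this to $1+\epsilon g$ and let $\epsilon\to0$. $\square$

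# 4 Thawing

In this section we prove Lemma 6.

We begin by dividing $G$ into cells. Let $W$ be a maximal set of vertices at pairwise distance at least 6. Breadth-first search from $W$ splits $V(G)$ into connected pieces, one for each $w\in W$, of size at most $\Delta^6$. The graph of adjacencies between pieces is connected and has maximum degree at most $\Delta^7$.

Let $t$ be a constant, to be chosen shortly. From a rooted spanning tree of the graph of pieces, repeatedly remove a minimal full subtree containing at least $t$ pieces. Attach any final remainder to an adjacent group. The resulting groups are our *cells*. Each cell is connected, contains at least $t$ vertices of $W$, has at most $s=\Delta^{14}t$ vertices, and is adjacent to at most $D=\Delta s$ other cells. Set
$$\eta=\frac{\theta^t}{1-\theta^t},\qquad R=2s+4,$$
and fix $t$ large enough that $D^2\eta\le\frac14$.

A cell is *locked* if all of its vertices are. A *cluster* is the union of a maximal connected family of locked cells. Let $U_v(X)$ be the cluster of $X$ containing $v$, or the empty set if there is none. Define
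$$\rho_v(X)=\begin{cases}1&\text{if }U_v(X)=\emptyset,\\ n&\text{if }X\text{ is frozen},\\ \max\{1,\ |U_v(X)|/|N(U_v(X))|\}&\text{otherwise,}\end{cases}$$
and let $\omega_v(X)=\max\{\rho_v(Y):Y\sim_vX\}$.

Near an unlocked vertex, we can imitate any local change by using the following theorem.

**Fact 11** (Cambie et al. [5]) *Let $H$ be a connected graph with maximum degree at least 3, in which each vertex $v$ has a list of at least $\deg_H(v)+1$ colours. Take two proper list colourings, each having a vertex that can be recoloured. Then one can be transformed into the other by single-vertex recolourings, through proper list colourings.*

Call a pair of colourings *easy at $z$* if they agree outside $B(z,R)$ and each has an unlocked vertex in $B(z,R)$.

**Claim 12** *For every $g$,*
$$\frac1{|\Omega|}\sum_z\ \sum_{(X,Y)\text{ easy at }z}(g(X)-g(Y))^2\lesssim\mathcal E(g).$$

**Proof** Let $(X,Y)$ be easy at $z$, and let $H=G[B(z,R)]$. Give each vertex $v$ of $H$ the list of colours which do not appear on its neighbours outside $H$. This list has size at least $\deg_H(v)+1$.

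If $\deg z\ge3$, then Fact 11 joins $X$ to $Y$ by Glauber moves in $H$. If $\deg z\le2$, then the list of $z$ has size $q\ge\deg z+2$. In this case, join $z$ to the middle vertex of a new three-vertex path, whose vertices have lists of four new colours. Apply Fact 11 and ignore the moves at the new vertices.

Only $O(1)$ colourings agree with a given one outside $B(z,R)$. So we may take these paths to have length $O(1)$, and each Glauber move lies on $O(1)$ of them. The claim follows by Cauchy–Schwarz. $\square$

The main step is the following.

**Claim 13** *For every $g$,*
$$\frac1{|\Omega|}\sum_v\ \sum_{\substack{X,Y\in\Omega^*\\X\sim_vY}}\frac{(g(X)-g(Y))^2}{\omega_v(X)}\lesssim\mathcal E(g).$$

**Proof** Claim 12 deals with the pairs which are easy at $v$. In any other pair, one of the two colourings locks all of $B(v,R)$. By symmetry, it suffices to treat the triples $(v,X,Y)$ in which $X$ does so. We call these triples *hard*.

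*Choosing a path.* Fix a hard triple and let $U=U_v(X)$. A vertex at distance at least 3 from $v$ is locked in $X$ if and only if it is locked in $Y$. Consequently every vertex locked in $Y$ is locked in $X$.

Every cell meeting $B(v,4)$ is locked in $X$, so $U\ne\emptyset$. Also $U\ne V(G)$, as $X$ is not frozen. At least $|N(U)|/s$ cells meet $N(U)$, and none of them is locked in $X$. Choose one of them, $Q_0$, uniformly at random.

Take a fixed path of distinct cells from $Q_0$, through $U$, to the cell of $v$. Cut it off just before the first cell meeting $B(v,4)$. This leaves a path $Q_0,Q_1,\dots,Q_m$, with $m\ge0$, such that:

- all of its vertices are at distance at least 5 from $v$, and $Q_m\subseteq B(v,R)$;
- in both $X$ and $Y$, the cell $Q_0$ has an unlocked vertex and $Q_1,\dots,Q_m$ are locked.

*Thawing the path.* For a cell $Q$, let $Q^+=\bigcup_{w\in W\cap Q}B(w,2)$. These sets are disjoint and no edge joins two of them. So recolouring one of them does not affect the recolourings available for another.

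Put $X_0=X$. For $1\le j\le m$, obtain $X_j$ from $X_{j-1}$ by recolouring $Q_j^+$, uniformly among the recolourings which leave some vertex of $W\cap Q_j$ unlocked. Obtain $Y_j$ from $Y_0=Y$ by making the same changes. This is possible, and gives the same rule for $Y$, because $X$ and $Y$ agree on each $Q_j^+$ and its neighbourhood.

Fix a vertex $z(Q)$ in each cell $Q$. The pairs $(X_{j-1},X_j)$ and $(Y_{j-1},Y_j)$ are easy at $z(Q_j)$, since in each pair the first colouring has an unlocked vertex in $Q_{j-1}$ and the second has one in $Q_j$. The pair $(X_m,Y_m)$ is easy at $v$. By Cauchy–Schwarz,
$$\begin{aligned}(g(X)-g(Y))^2\le3\,\mathbf{Exp}\Big[&(g(X_m)-g(Y_m))^2\\&+\sum_{j=1}^m2^j\big((g(X_j)-g(X_{j-1}))^2+(g(Y_j)-g(Y_{j-1}))^2\big)\Big].\end{aligned}\tag{5}$$
Divide (5) by $\omega_v(X)$ and sum over the hard triples. We will show that each term of the sum in Claim 12 receives a total coefficient $O(1)$.

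*The gain from thawing.* Fix distinct cells $Q_1,\dots,Q_j$ and a colouring $Z$. For a colouring $X'$ which locks these cells, let $X'_j$ be the random result of thawing them. We claim that
$$\sum_{X'}\mathbf{Pr}(X'_j=Z)\le\eta^j.\tag{6}$$
Only those $X'$ which agree with $Z$ outside $Q_1^+\cup\dots\cup Q_j^+$ contribute. Given these outside colours, let $M_i$ be the number of ways to colour $Q_i^+$, and let $M_i'$ be the number which lock all of $W\cap Q_i$. There are at most $\prod_iM_i'$ choices for $X'$, and each contributes at most $\prod_i(M_i-M_i')^{-1}$. Claim 4 gives $M_i'\le\theta^tM_i$, which proves (6).

*The first term of (5).* Fix $v$ and an easy pair at $v$. There are $O(D^m)$ paths $Q_0,\dots,Q_m$ ending in $B(v,R)$, and each $X$ has at most $q^q$ partners $Y$. Since $\omega_v\ge1$, (6) bounds the total coefficient by $O(\sum_mD^m\eta^m)=O(1)$.

*The other terms of (5).* Fix $j\ge1$, cells $Q_0,\dots,Q_j$, and a colouring $X'$. Consider the hard triples with $X'\in\{X,Y\}$ whose path can begin with these cells. If there are any, then $X'$ locks $Q_1,\dots,Q_j$. Let $U'$ be the cluster of $X'$ containing $Q_1$.

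For each such triple we have $U'\subseteq U$, because every vertex locked in $X'$ is locked in $X$. Hence
$$\frac{\mathbf{Pr}(\text{the path begins with }Q_0,\dots,Q_j)}{\omega_v(X)}\le\frac s{|N(U)|}\cdot\frac{|N(U)|}{|U|}\le\frac s{|U'|}.\tag{7}$$
Moreover $Q_m\subseteq U'$, so $v$ is within distance $R$ of $U'$. There are therefore only $O(|U'|)$ such triples, and the sum of the left side of (7) over all of them is $O(1)$.

Now fix the cell $Q_j$ and an easy pair at $z(Q_j)$. There are at most $D^j$ choices for $Q_0,\dots,Q_{j-1}$. Summing over $X'$ by (6), and then over $j$, bounds the total coefficient by $O(\sum_j(2D\eta)^j)=O(1)$. Claim 12 completes the proof. $\square$

**Proof of Lemma 6** We start with the tail bound. If $\rho_v>js$ for an integer $j\ge1$, then $|U_v|>js$. So the cell of $v$ lies in a connected family of $j$ locked cells. There are at most $D^{2j}$ possible families, and by Claim 4 each is locked with probability at most $\eta^j$. Thus $\mu(\rho_v>js)\le4^{-j}$, and $\mu(\omega_v>js)\le q^q4^{-j}$.

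A $\sim_v$-class on which $\omega_v<n$ contains no frozen colouring, so (b) follows from Claim 13 and (3). If $G$ has no frozen colouring, then $\omega_v\le\kappa$, and (c) follows in the same way.

Suppose then that $G$ has a frozen colouring. Fix an induced path $xyz$. If $X$ locks all of $B(y,2)$, let $X^*$ be the result of exchanging the colours of $y$ and $z$. It is proper because $y$ and $z$ are locked. It is not frozen, because the colour $X(y)$ no longer appears on $N[x]$.

When $X$ is frozen, $X^*$ locks every vertex outside $B(y,2)$. Therefore $n\lesssim\kappa$, which completes (a).

For (c), set $g(X)=g(X^*)$ for each frozen $X$. By Claim 13 and (3), it remains to consider the triples $(v,X,Y)$ with $X\sim_vY$ and $X$ frozen. For these, $\omega_v(X)=n$.

*Case 1: $v$ is within distance 4 of $y$.* Let $Y'=Y^*$ if $Y$ is frozen, and $Y'=Y$ otherwise. Both $X^*$ and $Y'$ are non-frozen, and both agree with $X$ outside $B(y,5)$. So they form an easy pair at $y$. Each such pair arises $O(1)$ times, and Claim 12 applies.

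*Case 2: $v$ is at distance at least 5 from $y$.* Then $Y$ locks $B(y,2)$, so $Y^*$ is defined, and
$$(g(X)-g(Y))^2\le2(g(X^*)-g(Y^*))^2+2(g(Y^*)-g(Y))^2.$$
The first term involves a star move at $v$ between non-frozen colourings, and this move determines $(X,Y)$. The second term vanishes if $Y$ is frozen. Otherwise it involves a star move at $y$ between non-frozen colourings. In that case every unlocked vertex of $Y$ is within distance 2 of $v$, so $Y$ arises from only $O(1)$ choices of $(v,X)$.

All weights are at most $n$. So after division by $n$, the terms of Case 2 are bounded by a constant multiple of the sum in Claim 13. $\square$

# 5 Examples

**Proof of Corollary 2** For (iii), no vertex is ever locked, so every component has $\kappa=1$. The inequalities in (4) and Lemma 7 pass from the components to their product with the same constants [9]. Our bound on the mixing time used only these inequalities and (1).

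For (ii), every vertex of a lockable set $U$ has degree $\Delta$. So at least $\delta|U|$ edges leave $U$, and $|N(U)|\ge\delta|U|/\Delta$.

For (i), with probability tending to 1, every set $U$ has $|N(U)|\ge c\min\{|U|,n-|U|\}$ [2]. It is therefore enough to find $\epsilon>0$ such that, with probability tending to 1, every colouring has more than $\epsilon n$ unlocked vertices. (That frozen colourings are unlikely to exist is shown in [3].) We use a first moment calculation in the configuration model.

Suppose that a colouring has at most $\epsilon n$ unlocked vertices. Let $n_a$ be the number of vertices of colour $a$, and $m_{ab}$ the number of edges between colours $a$ and $b$. Then $|m_{ab}-n_a|\le\Delta\epsilon n$ for all $a\ne b$, which implies $m_{ab}\le(1/q+3\Delta\epsilon)n$.

To count the pairings with such a colouring, we choose the unlocked set, the colouring, the colour at the far end of each half-edge, and finally the pairing. The last choice can be made in at most $\prod_{a<b}m_{ab}!$ ways. By Stirling's formula, the count is at most
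$$n^{O(1)}\binom n{\lfloor\epsilon n\rfloor}\,q^n\,(\Delta!)^n\Delta^{\Delta\epsilon n}\Big(\frac{(1/q+3\Delta\epsilon)n}e\Big)^{\Delta n/2}.$$
The total number of pairings is $\Theta((\Delta n/e)^{\Delta n/2})$. As $n\to\infty$ and then $\epsilon\to0$, the $n$th root of the ratio tends to
$$\frac{(\Delta+1)!}{(\Delta(\Delta+1))^{\Delta/2}}=\prod_{i=2}^{\Delta-1}\frac i{\sqrt{\Delta(\Delta+1)}}<1.$$
So for small $\epsilon$ the probability is exponentially small. It remains so after conditioning on the graph being simple, an event whose probability is bounded away from 0. $\square$

We end by showing that the mixing bound in Theorem 1 is attained. The construction is a branching version of the ring of cliques in [3].

**Proposition 14** *Fix $\Delta\ge3$. For all integers $k,h\ge1$ there is a connected graph of maximum degree $\Delta$ with $n=\Theta(k2^h)$ and $\kappa=\Theta(k)$, on which the Glauber dynamics on non-frozen $(\Delta+1)$-colourings has mixing time at least $cnkh=\Theta(n\kappa\log(2n/\kappa))$.*

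**Proof** Take a complete binary tree of height $h$, and replace each edge by a path of length $k$. Properly edge-colour the resulting tree with the three labels $\{1,2\},\{1,3\},\{2,3\}$. Replace each node $x$ by a clique on $x_1,\dots,x_q$, which we call its *block*.

For each tree edge $xy$ with label $\{a,b\}$, replace the edges $x_ax_b,\ y_ay_b$ by $x_ay_b,\ x_by_a$. At each leaf $x$, delete one more edge among $x_1,x_2,x_3$. Each block remains connected through $x_4$, so the graph is connected.

Let $X$ give each $x_a$ the colour $a$. This colouring locks all vertices except two in each leaf block. Hence $k\lesssim\kappa$.

Conversely, let $U$ be lockable, and let $S$ be the set of nodes whose blocks lie inside $U$. Leaf blocks contain vertices of degree $\Delta-1$, so $S$ contains no leaf. Consider a component of $S$ in which $j$ nodes have two children in the tree. It has at most $2k(j+1)$ nodes, and these have $j+1$ children outside $S$. The block of each such child meets $N(U)$, so $|S|\le2k|N(U)|$. Every block which is partly in $U$ also meets $N(U)$. Therefore $|U|\le q(2k+1)|N(U)|$, and $\kappa=\Theta(k)$.

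Start the chain at $X$, let $r$ be a vertex in the root block, and put $d=kh$. An initially locked vertex cannot change colour before one of its neighbours has. So if $r$ changes colour within $T$ steps, then the vertices of some $d$-vertex path ending at $r$ were selected in order. For $T\le dn/(4e\Delta)$, this has probability at most
$$\Delta^d\binom Tdn^{-d}\le\Big(\frac{e\Delta T}{dn}\Big)^d\le\frac14.$$
Under $\pi$, the vertex $r$ has colour $X(r)$ with probability $1/q\le\frac14$. So the total variation distance at time $T$ is at least $\frac12$. $\square$
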